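\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A local limit theorem beyond the square-root dimension barrier,\\ with applications to total variation and partial Hadamard matrices}
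\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \citet{Ouimet}, a local expansion of the multinomial distribution with $N$ trials and $d+1$ cells leads to a total variation bound of order $d/\sqrt N$ for cells of comparable size. The general local limit theorems known to us all require $d^2\ll N$ or more. We prove a local limit theorem, uniform in the dimension and in the order, for lattice or continuous random vectors that satisfy a cumulant bound in every direction and a decay condition on the characteristic function. Both conditions are measured by one parameter $R$, which has order $\sqrt N$ for well-behaved sums, and the theorem holds for $d\le cR^2$. For example, it covers all sums of $N\ge Cd$ i.i.d.\ log-concave vectors. Under the same conditions, with $d\le R^{2-\tau}$ and $R\to\infty$, we find the exact asymptotics of the total variation distance to the normal law in terms of finitely many cumulants. We then count $n\times t$ partial Hadamard matrices asymptotically for $4\mid t$ and $t\ge Cn^2\log n$, where the best earlier result known to us needs $t$ of order at least $n^3$. We also extend the multinomial Le Cam distance bound to sums of bounded lattice vectors that satisfy a quantitative aperiodicity condition.
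\end{abstract}

\section{Introduction}

Let $X$ be a random vector with mean $\mu$, nonsingular covariance matrix $\Sigma$ and moments of all orders. In the \emph{lattice case}, $X$ takes values in $\Z^d$ and $p$ is its probability mass function. In the \emph{continuous case}, $p$ is a continuous density of $X$ on $\R^d$. For a point $k$ of $\Z^d$ or $\R^d$, respectively, put
\begin{equation}
x_k:=\Sigma^{-1/2}(k-\mu),\qquad \phi(k):=\frac{e^{-|x_k|^2/2}}{\sqrt{\det(2\pi\Sigma)}}.
\end{equation}
The main example is a sum of $N$ independent copies of one vector. Our goal is to approximate $p(k)$ with small \emph{relative} error when $d$ is far above $\sqrt N$. In that range $p(k)/\phi(k)$ can be exponentially large or small, even at the mean, so we expand its logarithm.

Let $\kappa_j$ be the $j$th cumulant tensor of $\Sigma^{-1/2}(X-\mu)$, and let $f_j(z):=\kappa_j[z,\dots,z]/j!$ for $z\in\CC^d$. With $g$ a standard normal vector in $\R^d$, define polynomials $T_m$, $P_m$ and $W_m$ through identities of formal power series in $s$:
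\begin{equation}\label{eq:defs}
\begin{gathered}
\sum_{m\ge0}s^mT_m(z):=\exp\Big(\sum_{j\ge3}s^{j-2}f_j(z)\Big),\qquad P_m(x):=\EE\,T_m(x+\ii g),\\
\sum_{m\ge1}s^mW_m(x):=\log\sum_{m\ge0}s^mP_m(x).
\end{gathered}
\end{equation}
The $P_m$ are the classical Edgeworth polynomials. Each $W_m$ is real and depends only on $\kappa_3,\dots,\kappa_{m+2}$. For an i.i.d.\ sum it is proportional to $N^{-m/2}$. By parity, $W_m(0)=0$ for odd $m$, and Wick's formula gives
\begin{equation}\label{eq:W2}
W_2(0)=\frac18\sum_{i,l}(\kappa_4)_{iill}-\frac18\sum_l\Big(\sum_i(\kappa_3)_{iil}\Big)^2-\frac1{12}\|\kappa_3\|_{\HS}^2 .
\end{equation}
The results are stated in Section~\ref{sec:main}, applied in Section~\ref{sec:app} and proved in Section~\ref{sec:proofs}.

\begin{remark}
The letters $c$ and $C$, and the constants implied by $\OO(\cdot)$, denote positive universal constants that may change between occurrences. Subscripts record any dependence on parameters. We write $|\cdot|$ for the Euclidean norm on $\CC^d$. For a tensor, $\|\cdot\|_{\HS}$ is the Euclidean norm of its entries and $\|\cdot\|_{\op}$ is its norm as a multilinear form on $\CC^d$. The total variation distance is $\|\PP-\QQ\|_{\TV}:=\sup_B|\PP(B)-\QQ(B)|$, and $\Phi$ is the standard normal distribution function.
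\end{remark}

\section{Main results}\label{sec:main}

In fixed dimension, local Edgeworth expansions are classical; see Sections 19 and 22 of \citet{BR}. The first two multinomial correction terms are given explicitly by \citet{SF} and \citet{Ouimet}. In growing dimension, local limit theorems for counting problems were proved by \citet{BH} and \citet{KLP}. Total variation bounds with a factor $d^{7/2}$ were obtained by \citet{BLX} for lattice sums, under weaker moment assumptions than ours, and by \citet{DKS} for Poisson multinomial laws. For densities, the saddlepoint approximation has been justified for $d^3\ll N$ by \citet{TR} and for $d^2\ll N$ by \citet{Kat}.

\citet{SM} proposed expanding the logarithm of a high-dimensional integral. This was carried out for Laplace integrals, almost up to $d\asymp N$, by \citet{KK}, and for Eulerian orientations by \citet{IMZ}. In both works the dominant part of the integrand is positive. The Fourier integral for $p(k)$ oscillates instead, and for $d^2\gg N$ its value can be exponentially smaller than the integral of the modulus.

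We handle this cancellation by taking a number of Edgeworth terms proportional to $R^2$, which makes the absolute error exponentially small. We then show that the logarithm of this long expansion is dominated by a geometric series. The second step uses the forest formula of \citet{BK} and \citet{AR}, a standard tool of constructive field theory.

Let $\TT:=\R^d/2\pi\Z^d$ and $\rho_\Sigma(\theta):=\min_{v\in\Z^d}|\Sigma^{1/2}(\theta-2\pi v)|$ in the lattice case. Let $\TT:=\R^d$ and $\rho_\Sigma(\theta):=|\Sigma^{1/2}\theta|$ in the continuous case. We call $X$ \emph{$R$-regular} if
\begin{gather}
|\kappa_j[u,\dots,u]|\le j!\,R^{2-j}\qquad\text{for all $j\ge3$ and all unit vectors $u\in\R^d$},\label{H1}\\
\sqrt{\det(\Sigma/2\pi)}\int_{\{\theta\in\TT:\ \rho_\Sigma(\theta)>R/5\}}\big|\EE\,e^{\ii\theta\cdot X}\big|\rd\theta\le e^{-R^2/200}.\label{H2}
\end{gather}
The first condition is Statulevi\v{c}ius' cumulant bound for one-dimensional projections. The second says that the Fourier integral has little mass away from the origin. Independence is not assumed.

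\begin{theorem}[Local limit theorem]\label{thm:LLT}
Let $X$ be $R$-regular with $R^2\ge Cd$. For every point $k$ with $|x_k|\le cR$ and every integer $L\ge1$, we have $p(k)>0$ and
\begin{equation}\label{eq:LLT}
\bigg|\log\frac{p(k)}{\phi(k)}-\sum_{m=1}^{L-1}W_m(x_k)\bigg|\le D\,\bigg(\frac{C\sqrt D}{R}\bigg)^{L},\qquad D:=d+L+|x_k|^2 .
\end{equation}
The same bound holds for $|W_L(x_k)|$.
\end{theorem}

Typical points have $|x_k|^2=\OO(d)$. At such points, a fixed number of terms gives relative error $\oo(1)$ when $R\to\infty$ and $d\le R^{2-\tau}$ for a fixed $\tau>0$. If $d+|x_k|^2$ is at most a small multiple of $R^2$, then taking $L$ equal to a small multiple of $R^2$ gives relative error $\OO(e^{-cR^2})$.

\begin{remark}
The powers of $d$ in \eqref{eq:LLT} are attained. Let $X$ be the sum of $N$ copies of $\sqrt E\,g$, where $E$ is standard exponential and independent of $g$, and let $d$ be even. Then \eqref{H1} holds with $R=\sqrt N$. Also, $p(0)/\phi(0)=\prod_{l=1}^{d/2}(1-l/N)^{-1}$ for $d<2N$, and the density is unbounded for $d\ge2N$. Expanding in $1/N$ for fixed $d$ gives
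\[
W_{2j}(0)=\frac1{jN^j}\sum_{l=1}^{d/2}l^j\ge\frac{(d/2)^{j+1}}{j(j+1)N^j}.
\]
So the terms of the expansion stop decreasing once $d$ exceeds a constant multiple of $R^2$.
\end{remark}

The second theorem determines when the normal approximation holds in total variation. Let $\PP$ be the law of $X$, and let $\QQ$ be the probability measure with mass function or density proportional to $\phi$. In the lattice case, $\QQ$ is the discrete normal law.

\begin{theorem}[Total variation]\label{thm:TV}
\emph{(a)} Let $X$ be $R$-regular with $R^2\ge Cd$. For a universal constant $c_0\in(0,10^{-2}]$ and $M:=\lfloor c_0R^2\rfloor$,
\begin{equation}\label{eq:TVbound}
\|\PP-\QQ\|_{\TV}\le CA+Ce^{-cR^2},\qquad\text{where}\quad A^2:=\sum_{j=3}^{M+2}\frac{\|\kappa_j\|_{\HS}^2}{(j-1)!}\le\frac{Cd^2}{R^2}.
\end{equation}
\emph{(b)} Fix $\tau\in(0,2)$ and an integer $J>1+4/\tau$. Along any sequence of $R$-regular vectors with $R\to\infty$ and $d\le R^{2-\tau}$,
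\begin{equation}\label{eq:TVlimit}
\|\PP-\QQ\|_{\TV}=2\Phi(K/2)-1+\oo(1),\qquad\text{where}\quad K^2:=\sum_{j=3}^{J}\frac{\|\kappa_j\|_{\HS}^2}{j!}.
\end{equation}
In particular, the distance tends to $0$ if and only if $K\to0$, and to $1$ if and only if $K\to\infty$.
\end{theorem}

For sums, regularity can be checked on one summand.

\begin{proposition}\label{prop:sums}
Let $X$ be the sum of $N$ independent copies of a vector $\xi$ with covariance matrix $\Sigma_1$ and characteristic function $\psi$. Put $Y:=\Sigma_1^{-1/2}(\xi-\EE\xi)$. Suppose that, for some $b\ge1$ and $\gamma\in(0,1]$,
\begin{gather}
\EE|u\cdot Y|^j\le\tfrac12\,j!\,b^{j-2}\qquad(j\ge3,\ u\in\R^d,\ |u|=1),\label{S1}\\
|\psi(\theta)|\le\exp\big(-\gamma\min\{\rho_{\Sigma_1}(\theta)^2,\,b^{-2}\}\big)\qquad(\theta\in\TT).\label{S2}
\end{gather}
Let $R:=\sqrt{\gamma N}/(4b)$ and $V:=\sqrt{\det(N\Sigma_1/2\pi)}\int_\TT|\psi(\theta)|^{N/2}\rd\theta$. If $R^2\ge C\max\{d,\log V\}$, then $X$ is $R$-regular.
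\end{proposition}

In the lattice case we always have $V\le\sqrt{\det(2\pi N\Sigma_1)}$. So if $b$, $1/\gamma$ and the coordinate variances of $\xi$ are bounded, Theorem~\ref{thm:LLT} applies up to $d$ of order $N/\log N$. If $|\psi|\le\exp(-\gamma\rho_{\Sigma_1}^2)$ on all of $\TT$, then $V\le\gamma^{-d/2}$ and the logarithm disappears. For sparse summands $b$ is large. A multinomial trial with cells of comparable size has $b^2\asymp d$, and there our range is only $N\ge Cd^2$.

\section{Applications}\label{sec:app}

We first treat an enumeration problem, which we solve in a range where the normal approximation itself is false. We then consider Le Cam distances and log-concave summands.

\subsection{Counting partial Hadamard matrices}

Let $H_{n,t}$ be the number of $n\times t$ matrices with entries $\pm1$ and pairwise orthogonal rows. \citet{dLL} wrote $2^{-nt}H_{n,t}$ as the return probability of a random walk in dimension $d=\binom n2$, and found its asymptotics for $t$ larger than about $n^{12}$. Canfield reduced the exponent to $4$, and \citet{Davis}, where that work is discussed, reached $t$ of order $n^3$. We lower the exponent to $2$.

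\begin{theorem}\label{thm:Had}
If $n\ge2$, $4\mid t$ and $t\ge Cn^2\log n$, then
\begin{equation}\label{eq:Had}
H_{n,t}=\frac{2^{\,nt+(n-1)^2}}{(2\pi t)^{n(n-1)/4}}\,\exp\bigg(-\frac{n(n-1)(2n-1)}{24\,t}+\OO\Big(\frac{n^4}{t^2}\Big)\bigg).
\end{equation}
\end{theorem}

The error term tends to $0$ as $t\to\infty$, uniformly in the stated range. The correction in front of it can be as large as a multiple of $n/\log n$.

We use the walk and the lattice of \citet{dLL}. Let $y$ be uniform on $\{\pm1\}^n$ and let $\xi:=(y_iy_l)_{i<l}$. This vector has mean zero and identity covariance. Let $\psi$ be its characteristic function, and let $S_t$ be the sum of $t$ independent copies, so that $H_{n,t}=2^{nt}\,\PP(S_t=0)$.

For $\theta=\frac\pi2v$ with $v\in\Z^d$, we have $e^{\ii\theta\cdot\xi}=\prod_{i<l}(\ii y_iy_l)^{v_{il}}$. View $v$ as integer weights on the edges of the complete graph. The product is constant if all weighted degrees are even, and it has mean zero otherwise. Let $\Gamma^*$ be the lattice of those $\theta\in\frac\pi2\Z^d$ for which it is constant. It has index $2^{n-1}$ in $\frac\pi2\Z^d$. Hence
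\[
\Gamma:=\{w\in\R^d:\ \theta\cdot w\in2\pi\Z\text{ for all }\theta\in\Gamma^*\}
\]
has covolume $4^d2^{1-n}=2^{(n-1)^2}$ and contains $4\Z^d$. Moreover $S_t\in t\mathbf 1+\Gamma$, and this coset contains $0$ when $4\mid t$. An affine change of variables puts us in the lattice case, with $\rho_{\Sigma_1}$ corresponding to the Euclidean distance to $\Gamma^*$.

\begin{lemma}\label{lem:gap}
For all $\theta\in\R^d$, we have $1-|\psi(\theta)|\ge\frac1{240}\min\{\operatorname{dist}(\theta,\Gamma^*)^2,1\}$.
\end{lemma}

\begin{proof}
Let $\delta:=1-|\psi(\theta)|$. We may assume $\delta\le1/240$. Write $\theta=\theta^0+\beta/4$ with $\theta^0\in\frac\pi2\Z^d$ and $|\beta_{il}|\le\pi$, and put $q(y):=\theta\cdot\xi$. There is a constant $\omega$ of modulus one with $\EE|e^{\ii q(y)}-\omega|^2=2\delta$.

Let $y'$ be an independent copy of $y$ and let $a:=(y-y')/2$. For a set $I$ of rows, let $y^I$ agree with $y'$ on $I$ and with $y$ elsewhere. If $I$ and $I'$ are disjoint, then
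\[
q(y)-q(y^I)-q(y^{I'})+q(y^{I\cup I'})\equiv B:=\sum_{i\in I,\ l\in I'}\beta_{il}\,a_ia_l\pmod{2\pi},
\]
where $\beta_{li}:=\beta_{il}$. The triangle inequality in $L^2$ gives $\EE|e^{\ii B}-1|^2\le32\delta$.

Put $v(I,I'):=\EE B^2=\frac14\sum_{i\in I,l\in I'}\beta_{il}^2$. Linear forms in the $a_i$ have kurtosis at most $3$. Using this twice, with Minkowski's inequality, gives $\EE B^4\le9v^2$. Since $|e^{\ii B}-1|^2\ge B^2-B^4/12$, we get $v-\frac34v^2\le32\delta$. Thus
\begin{equation}\label{eq:boot}
v(I,I')\le2/3\quad\Longrightarrow\quad v(I,I')\le64\delta .
\end{equation}
If $I$ and $I'$ are singletons, then $|B|\le\pi$, so $v\le\frac{\pi^2}4\cdot32\delta\le80\delta$. Now $v$ is additive in each argument and $160\delta\le2/3$. Adding one row at a time, \eqref{eq:boot} gives $v(\{i\},I')\le80\delta$ for all $i\notin I'$, and then $v(I,I')\le80\delta$ for all disjoint $I,I'$.

Averaging over a uniformly random bipartition of the rows yields $|\beta|^2/8\le80\delta$, that is, $|\theta-\theta^0|^2\le40\delta\le1/6$. The function $\psi$ is $1$-Lipschitz, so $\psi(\theta^0)\ne0$. Therefore $\theta^0\in\Gamma^*$, and the claim follows.
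\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Had}]
Hypercontractivity on the cube gives $\EE|u\cdot\xi|^j\le(j-1)^j$ for unit $u$, so \eqref{S1} holds with a universal $b$. Lemma~\ref{lem:gap} gives \eqref{S2} with $\gamma=1/240$. Also $\log V\le\frac d2\log(2\pi t)$. By Proposition~\ref{prop:sums}, $S_t$ is $c\sqrt t$-regular for $t\ge Cn^2\log n$.

Write $W_{2j}(0)=w_j/t^j$. Since $|\xi|^2=d$, the cumulants of $\xi$ satisfy $\sum_{i,l}(\kappa_4)_{iill}=-2d$ and $\sum_i(\kappa_3)_{iil}=0$. An entry of $\kappa_3$ equals $1$ if its three pairs of rows form a triangle, and $0$ otherwise. By \eqref{eq:W2},
\[
w_1=-\frac d4-\frac12\binom n3=-\frac{n(n-1)(2n-1)}{24}.
\]
We claim that
\begin{equation}\label{eq:genus}
|w_j|\le(Cj)^{9j}\,n^{j+2}.
\end{equation}
The argument is the usual genus count for matrix integrals. Apply Wick's formula in \eqref{eq:cum} below, with $x=0$ and $m=2j$. A term is specified by the following data:
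\begin{itemize}
\item $q\le2j$ blocks of sizes $j_1,\dots,j_q\ge3$, with $2(j+q)\le6j$ slots in total;
\item a pairing of the slots that connects all the blocks;
\item a pair of rows $\{i,l\}$ assigned to each pair of slots.
\end{itemize}
Block $a$ contributes $1/j_a!$ times the joint cumulant of the variables $y_iy_l$ in its slots. By the moment--cumulant formula, this factor has modulus at most $2^{j_a}$.

Regard the pairs of rows in one block as the edges of a multigraph. If it is disconnected, the cumulant vanishes by independence. If a row $i$ has odd degree, the cumulant vanishes by the symmetry $y_i\mapsto-y_i$. So in a nonzero term every block has an Euler circuit. We draw this circuit as a $j_a$-gon whose corners are labelled by rows.

Glue paired sides so that the labels match. The result is a closed connected surface with $q$ faces and $j+q$ edges. Its Euler characteristic is at most $2$, so it has at most $j+2$ vertices, and at most $j+2$ rows occur. There are at most $2^{2j}$ choices of block sizes, $(6j)^{3j}$ pairings, and $n^{j+2}(j+2)^{6j}$ such assignments of rows. This proves \eqref{eq:genus}.

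Apply Theorem~\ref{thm:LLT} at the origin with $L=2j_0$, where $j_0:=\lceil2\log n\rceil+2$. The remainder is at most
\[
Cn^2(Cn^2/t)^{j_0}\le Cn^2(Cn^2/t)^2e^{-(j_0-2)}=\OO(n^4/t^2).
\]
We also have $(Cj_0)^9n/t\le1/2$ in our range. So \eqref{eq:genus} gives
\[
\sum_{j=2}^{j_0-1}\frac{|w_j|}{t^j}\le\frac{n^4}{t^2}\sum_{j\ge2}(Cj)^{18}\,2^{2-j}=\OO(n^4/t^2).
\]
The normal factor at the origin is $2^{(n-1)^2}(2\pi t)^{-d/2}$, and \eqref{eq:Had} follows.
\end{proof}

The vector $S_t$ is the off-diagonal part of the Gram matrix of a random sign matrix, so we also obtain its transition to normality.

\begin{corollary}
Fix $\tau>0$, and let $t\to\infty$ with $n\ge2$ and $t\ge n^{2+\tau}$. The total variation distance between $S_t$ and the law on $t\mathbf 1+\Gamma$ proportional to $e^{-|k|^2/(2t)}$ equals
\[
2\Phi\Big(\sqrt{n^3/(24t)}\Big)-1+\oo(1).
\]
\end{corollary}

\begin{proof}
A nonzero cumulant of $\xi$ of order $j$ involves at most $j$ rows. So the term of order $j\ge4$ in $K^2$ is $\OO_j(n^j/t^{j-2})=\oo(1)$. The term of order $3$ is $\binom n3/t=n^3/(6t)+\oo(1)$. Now apply Theorem~\ref{thm:TV}(b), with a smaller $\tau$.
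\end{proof}

\citet{RR} found the same limit curve for Gaussian Wishart matrices, using their explicit density.

\subsection{Deficiency bounds between lattice and normal experiments}

\citet{Carter} compared multinomial and normal experiments by adding uniform noise in one direction and rounding in the other. Lemma 3.1 of \citet{Ouimet} bounds the resulting total variation distance as $N\to\infty$. The next corollary gives a bound of the same form for general bounded summands that satisfy \eqref{S2}.

\begin{corollary}\label{cor:LeCam}
In the lattice case of Proposition~\ref{prop:sums}, assume \eqref{S2}, $|Y|\le b$ almost surely, and $N\ge C_\gamma b^2\log V$. Let $U$ be uniform on $(-\frac12,\frac12)^d$ and independent of $X$. Then
\begin{equation}\label{eq:LeCam}
\big\|\mathrm{Law}(X+U)-\mathrm{Normal}_d(\mu,\Sigma)\big\|_{\TV}\le C_\gamma\,b\sqrt{d/N}+\sqrt{\tr\Sigma^{-1}}.
\end{equation}
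For any family of such laws, the supremum of the right-hand side bounds the Le Cam distance to the corresponding normal experiment.
\end{corollary}

\begin{proof}
The bound is trivial unless $N\ge C_\gamma b^2d$. In that case Proposition~\ref{prop:sums} and Theorem~\ref{thm:TV}(a) apply. Let $Y'$ be an independent copy of $Y$. For $j\ge2$,
\[
\|\EE\,Y^{\otimes j}\|_{\HS}^2=\EE(Y\cdot Y')^j\le d\,b^{2(j-2)}.
\]
We have $b^2\ge d$, and $\sum_\pi(|\pi|-1)!\le2^jj!$ when $\pi$ runs over the partitions of $j$ points. The moment--cumulant formula therefore gives $\|\kappa_j\|_{\HS}\le2^jj!\sqrt d\,(b/\sqrt N)^{j-2}$. Hence
\[
A^2\le d\sum_{j=3}^{M+2}j\,4^jj!\,(b^2/N)^{j-2}\le Cdb^2/N,
\]
because $M+2\le R^2\le N/(16b^2)$ makes the ratio of consecutive terms at most $1/3$. Thus $\|\PP-\QQ\|_{\TV}\le C_\gamma b\sqrt{d/N}$.

The relative entropy of $\QQ*\mathrm{Law}(U)$ with respect to $\mathrm{Normal}_d(\mu,\Sigma)$ equals $\frac1{24}\tr\Sigma^{-1}-\log\sum_k\phi(k)$. Lemma~\ref{lem:Poisson} and Pinsker's inequality now give \eqref{eq:LeCam}. Adding $U$ and rounding to $\Z^d$ are Markov kernels that do not depend on the parameter, and the second undoes the first. This proves the last assertion.
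\end{proof}

Consider the multinomial distribution with cell probabilities $p_1,\dots,p_{d+1}\ge p_{\min}$. Set $\theta_{d+1}:=0$, and choose representatives $\theta_l'$ of the $\theta_l$ modulo $2\pi$ within distance $\pi$ of $\alpha:=\arg\psi(\theta)$. Then
\[
1-|\psi(\theta)|=\sum_lp_l\big(1-\cos(\theta_l'-\alpha)\big)\ge\frac2{\pi^2}\,\rho_{\Sigma_1}(\theta)^2 .
\]
So $\gamma=2/\pi^2$ and $\log V\le Cd$. We can take $b^2=1/p_{\min}$, and $\tr\Sigma^{-1}\le2d/(Np_{\min})$. The distance in \eqref{eq:LeCam} is therefore at most $C\sqrt{d/(Np_{\min})}$ for all $N$, $d$ and $p$. This recovers the rate of \citet{Ouimet} in nonasymptotic form.

\subsection{Log-concave summands and other potential applications}

For log-concave laws, the hypotheses hold automatically.

\begin{corollary}
A sum of $N\ge Cd$ i.i.d.\ vectors with a log-concave density on $\R^d$ is $c\sqrt N$-regular. Theorems~\ref{thm:LLT} and~\ref{thm:TV} therefore apply to it with $R=c\sqrt N$.
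\end{corollary}

\begin{proof}
Each projection $u\cdot Y$ is log-concave with mean zero and variance one. It therefore satisfies \eqref{S1} with a universal $b$, and its density is at most $1$. It puts mass at least $3/4$ on $[-2,2]$. For real $s\ne0$ and $\alpha$, the set of $w\in[-2,2]$ with $1-\cos(sw-\alpha)<c\min\{s^2,1\}$ has length at most $1/2$ if $c$ is small. This gives \eqref{S2} with a universal $\gamma$.

The sum of $N':=\lfloor N/4\rfloor$ copies is log-concave. By the slicing theorem of \citet{KL}, its density is at most $C^d\det(N'\Sigma_1)^{-1/2}$. Since $|\psi|^{N/2}\le|\psi^{N'}|^2$, Plancherel's identity gives $V\le C^d$. Now apply Proposition~\ref{prop:sums}.
\end{proof}

Other counting problems of \citet{KLP}, such as orthogonal arrays, are natural candidates for Theorem~\ref{thm:LLT}. They require analogues of Lemma~\ref{lem:gap}, which we have not pursued. It also remains open whether \eqref{eq:TVlimit} extends to the whole range $d=\oo(R^2)$, with $J$ allowed to grow.

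\section{Proofs}\label{sec:proofs}

By a theorem of \citet{Banach}, the norm of a symmetric multilinear form on a real Euclidean space is attained on the diagonal. We also have $|\operatorname{Re}z|+|\operatorname{Im}z|\le\sqrt2\,|z|$. So \eqref{H1} gives $\|\kappa_j\|_{\op}\le j!\,2^{j/2}R^{2-j}$, and for $z\in\CC^d$ and $0\le\ell\le j$,
\begin{equation}\label{eq:deriv}
\|\nabla^\ell f_j(z)\|_{\op}\le\ell!\binom j\ell2^{j/2}R^{2-j}|z|^{j-\ell}.
\end{equation}
Put $f:=\sum_{j\ge3}f_j$. In every real direction the cumulant series has radius of convergence at least $R$, and so does the moment series. Hence, for $\omega\in\R^d$ with $|\omega|\le R/5$,
\begin{equation}\label{eq:cf}
\EE\,e^{\ii\omega\cdot\Sigma^{-1/2}(X-\mu)}=e^{-|\omega|^2/2+f(\ii\omega)},\qquad|f(\ii\omega)|\le|\omega|^2\sum_{m\ge1}5^{-m}=\frac{|\omega|^2}4 .
\end{equation}
The main estimate is the following one.

\begin{lemma}\label{lem:W}
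Under \eqref{H1}, for all $m\ge1$ and $x\in\R^d$,
\[
|W_m(x)|\le a_m:=D_m\big(C_1\sqrt{D_m}/R\big)^m,\qquad D_m:=d+m+|x|^2,
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}
By \eqref{eq:defs} and the definition of joint cumulants,
\begin{equation}\label{eq:cum}
W_m(x)=\sum_{q=1}^m\frac1{q!}\sum_{\substack{j_1,\dots,j_q\ge3\\ \sum_a(j_a-2)=m}}\cum\big(f_{j_1}(x+\ii g),\dots,f_{j_q}(x+\ii g)\big).
\end{equation}
Lemma~\ref{lem:tree} writes each cumulant as a sum over the trees $\mathcal T$ on $\{1,\dots,q\}$. Let $\ell_a$ be the degree of vertex $a$. Up to sign, the term of $\mathcal T$ is an average of the contraction, along the edges of $\mathcal T$, of the tensors $\nabla^{\ell_a}f_{j_a}(z_a)$. Here $z_a:=x+\ii g_a$, and each $g_a$ is standard normal. The contraction has modulus at most
\begin{equation}\label{eq:contract}
\prod_{a=1}^q\|\nabla^{\ell_a}f_{j_a}(z_a)\|_{\op}.
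\end{equation}
Indeed, root the tree and contract from the leaves upwards. Each subtree produces a vector whose length is at most the product of the operator norms at its vertices. A tree has no cycle, so no trace, and hence no factor $d$, appears.

The term vanishes unless $\ell_a\le j_a$ for all $a$. We have $\sum_aj_a=m+2q\le3m$ and $\sum_a\ell_a=2(q-1)$, so $\sum_a(j_a-\ell_a)=m+2$. By \eqref{eq:deriv} and H\"older's inequality, the mean of \eqref{eq:contract} is at most
\[
2^{9m/2}R^{-m}\,\EE|x+\ii g|^{m+2}\prod_a\ell_a!\,.
\]
For $q\ge2$, there are $(q-2)!/\prod_a(\ell_a-1)!$ trees with given degrees. There are at most $4^q$ degree sequences, and each has $\prod_a\ell_a\le2^q$. Hence $\sum_{\mathcal T}\prod_a\ell_a!\le8^qq!$, which also holds for $q=1$.

Finally, \eqref{eq:cum} contains $2^{m-1}$ tuples $(j_1,\dots,j_q)$. The $L^s$ norm of $|g|^2$ is at most $d+2s$ for $s\ge1$, so $\EE|x+\ii g|^{m+2}\le(2D_m)^{(m+2)/2}$. Multiplying these bounds proves the lemma.
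\end{proof}

For the proofs of the two theorems, set
\[
r:=\eta R,\qquad M:=\lfloor r^2/100\rfloor,\qquad T:=\sum_{m=0}^MT_m,\qquad P:=\sum_{m=0}^MP_m,\qquad\Lambda:=p/\phi .
\]
Here $\eta\in(0,1/10)$ is a sufficiently small universal constant, and $c_0=\eta^2/100$. The constant in the assumption $R^2\ge Cd$ is chosen after $\eta$, so $r^2/d$ is as large as we need.

\begin{proof}[Proof of Theorem~\ref{thm:LLT}]
\emph{Step 1: truncating the characteristic function.} For complex $s$ with $|s||z|\le R/4$, the case $\ell=0$ of \eqref{eq:deriv} gives $\sum_{j\ge3}|s^{j-2}f_j(z)|\le5|s||z|^3/R$. Cauchy's estimate on the circle $|s|=2\min\{1,r/|z|\}$ yields
\[
|T_m(z)|\le2^{-m}\max\{1,|z|/r\}^m\,e^{10\eta|z|^2}.
\]
For $m\le M$ we have $(|z|/r)^m\le e^{|z|^2/200}$. Since $\eta$ is small, it follows that
\begin{equation}\label{eq:T}
\begin{aligned}
|e^{f(z)}-T(z)|&\le2^{-M}e^{10\eta r^2}\le2e^{-r^2/200}&&\text{if }|z|\le r,\\
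|T(z)|&\le2e^{|z|^2/100}&&\text{if }|z|>r.
\end{aligned}
\end{equation}

\emph{Step 2: an exponentially small absolute error.} Let $x=x_k$. Fourier inversion gives
\[
e^{-|x|^2/2}\Lambda(k)=\sqrt{\det(\Sigma/2\pi)}\int_\TT e^{-\ii\theta\cdot k}\,\EE\,e^{\ii\theta\cdot X}\rd\theta .
\]
In the lattice case, \eqref{eq:cf} shows that the nonzero points of $2\pi\Sigma^{1/2}\Z^d$ have length greater than $R/5$. So $\{|\Sigma^{1/2}\theta|\le r\}$ embeds in $\TT$. In both cases, the region $\rho_\Sigma\le r$ therefore contributes exactly $\EE[e^{-\ii g\cdot x+f(\ii g)};\,|g|\le r]$. By \eqref{eq:cf}, the region $r<\rho_\Sigma\le R/5$ contributes at most
\[
\EE[e^{|g|^2/4};\,|g|>r]\le e^{-r^2/8}\,\EE\,e^{3|g|^2/8}=2^de^{-r^2/8}
\]
in modulus. The remaining region is controlled by \eqref{H2}.

On the other hand, shifting the Gaussian integral of a polynomial gives $e^{-|x|^2/2}P(x)=\EE[e^{-\ii g\cdot x}\,T(\ii g)]$. Comparing the two expressions by means of \eqref{eq:T}, we get $e^{-|x|^2/2}|\Lambda(k)-P(x)|\le Ce^{-r^2/200}$. Thus
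\begin{equation}\label{eq:add}
|\Lambda(k)-P(x_k)|\le Ce^{-3r^2/800}\qquad\text{on }\mathcal B:=\{k:\ |x_k|\le r/20\}.
\end{equation}

\emph{Step 3: passing to the logarithm.} Let $k\in\mathcal B$. For $m\le M$ we have $D_m\le r^2$, so Lemma~\ref{lem:W} gives
\[
\sum_{m=1}^M2^m|W_m(x)|\le r^2\sum_{m\ge1}(2C_1\eta)^m\le r^2/800 .
\]
The entire function $s\mapsto\exp(\sum_{m=1}^Ms^mW_m(x))$ has Taylor coefficients $P_0(x),\dots,P_M(x)$ up to order $M$. On $|s|=2$ its modulus is at most $e^{r^2/800}$. Put $\overline W:=\sum_{m=1}^MW_m(x)$. Cauchy's estimate gives
\[
|P(x)-e^{\overline W}|\le2^{-M}e^{r^2/800}\le2e^{-r^2/200}.
\]
We also have $e^{\overline W}\ge e^{-r^2/800}$. This is far larger than both the last error and the one in \eqref{eq:add}. Hence $\Lambda(k)>0$ and
\begin{equation}\label{eq:opt}
|\log\Lambda(k)-\overline W|\le Ce^{-r^2/400}.
\end{equation}

\emph{Step 4: arbitrary $L$.} Since $e^{-y}\le(L/y)^{L/2}$ for $y>0$, the error in \eqref{eq:opt} is bounded by the right-hand side of \eqref{eq:LLT}. For $m<M$ we have $a_{m+1}/a_m\le eC_1\eta\le1/2$. So if $L\le M+1$, the omitted terms sum to at most $2a_L$.

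If $L>M+1$, then $D>r^2/100$. So $C_2\sqrt D/R\ge2$ for a universal $C_2\ge C_1$. The added terms then sum to at most
\[
\sum_{m<L}D\,(C_2\sqrt D/R)^m\le D\,(C_2\sqrt D/R)^L .
\]
This proves \eqref{eq:LLT}. The bound on $W_L$ is Lemma~\ref{lem:W}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}(a)]
Let $\zeta$ be a standard complex normal vector in $\CC^d$, so that $\EE|\zeta|^2=d$. The map sending a polynomial $h$ to $x\mapsto\EE\,h(x+\ii g)$ takes the monomial $z^\alpha$ to the Hermite polynomial $\mathrm{He}_\alpha$. The families $(\zeta^\alpha)$ and $(\mathrm{He}_\alpha(g))$ are both orthogonal, with squared norms $\alpha!$. This is the Bargmann isometry, and it gives
\begin{equation}\label{eq:Barg}
\EE\,P(g)=1,\qquad\EE\,P(g)^2=\EE|T(\zeta)|^2,\qquad\EE|\nabla f_j(\zeta)|^2=j\,\EE|f_j(\zeta)|^2=\frac{\|\kappa_j\|_{\HS}^2}{(j-1)!}.
\end{equation}
By \eqref{eq:deriv} and $\EE|\zeta|^{2j-2}\le(d+j)^{j-1}$,
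\begin{equation}\label{eq:HS}
\frac{\|\kappa_j\|_{\HS}^2}{(j-1)!}\le(d+j)\Big(\frac{C(d+j)}{R^2}\Big)^{j-2}.
\end{equation}
As in Step 4, these bounds decrease geometrically for $j\le M+2$. So $A^2\le Cd^2/R^2$.

Let $\tilde f:=\sum_{j=3}^{M+2}f_j$. Replacing $f$ by $\tilde f$ does not change $T$, so \eqref{eq:T} holds for $\tilde f$ as well. Let $\nu$ be the law of $\zeta$ given $|\zeta|\le r$, viewed as a measure on $\R^{2d}$. The function $u:=2\operatorname{Re}\tilde f$ has mean zero under $\nu$, by invariance under $z\mapsto e^{\ii\alpha}z$.

By \eqref{eq:deriv}, $\|\nabla^2\tilde f\|_{\op}\le C\eta$ on the ball $|z|\le r$. So $|\nabla u|=2|\nabla\tilde f|$ is $\frac12$-Lipschitz there. The ball has probability at least $1/2$, so Lemma~\ref{lem:Gauss}(ii) and \eqref{eq:Barg} give
\[
\int|e^{\tilde f}|^2\rd\nu\le\exp\Big(8\int|\nabla\tilde f|^2\rd\nu\Big)\le e^{16A^2}.
\]
By \eqref{eq:T}, $\EE[|T(\zeta)|^2;\,|\zeta|>r]\le4\cdot2^de^{-r^2/4}$. Combining these bounds with \eqref{eq:T} and \eqref{eq:Barg},
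\begin{equation}\label{eq:chi}
\big(\EE\,P(g)^2\big)^{1/2}\le e^{8A^2}+Ce^{-cR^2}.
\end{equation}

To prove \eqref{eq:TVbound} we may assume $A\le1$. Then $\EE(P(g)-1)^2\le CA^2+Ce^{-cR^2}$. From now on, polynomials under $\QQ$ are evaluated at $x_k$. Since $P$ has degree at most $3M$, Lemma~\ref{lem:Poisson} and \eqref{eq:add} give
\begin{align*}
\|\PP-\QQ\|_{\TV}&=\EE_\QQ(1-\Lambda)_++\OO(e^{-cR^2})\\
&\le\QQ(\mathcal B^c)+\big(\EE_\QQ(P-1)^2\big)^{1/2}+Ce^{-cR^2}\le CA+Ce^{-cR^2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TV}(b)]
Put $\varepsilon:=\sqrt d/R\le R^{-\tau/2}$. By \eqref{eq:HS},
\[
A^2\le JK^2+C_J\,d\,\varepsilon^{2(J-1)}=JK^2+\oo(1).
\]
Passing to subsequences, we may assume that $K\to K_\infty\in[0,\infty]$. If $K_\infty=0$, the claim follows from part (a). So let $K_\infty>0$.

\emph{Step 1: a polynomial for the log-likelihood ratio.} Let $F:=\sum_{m=1}^{J-2}W_m$. By Lemma~\ref{lem:Poisson} and Markov's inequality, $|x_k|^2\le d\log R$ with $\QQ$-probability tending to one. On this event, the bound \eqref{eq:LLT} with $L=J-1$ tends to zero, because $\tau(J-1)>4$. Hence $\log\Lambda-F\to0$ in $\QQ$-probability.

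\emph{Step 2: the variance of $F$.} Let $Z$ be standard normal and independent of all the vectors $g$ and $g_a$. The terms with $q=1$ in \eqref{eq:cum} add up to $F_1(x):=\sum_{j=3}^J\EE f_j(x+\ii g)$. By the Bargmann isometry, $F_1(Z)$ has variance $K^2$ and $\EE|\nabla F_1(Z)|^2\le JK^2$.

The polynomial $F-F_1$ is a sum of $\OO_J(1)$ tree terms with $q\ge2$. Differentiate one of them in a unit direction. By the product rule, this adds one derivative at some vertex, and \eqref{eq:contract} applies with that $\ell_a$ increased by one. The tree has a leaf $a_1$ different from that vertex. We keep the factor $|\nabla f_{j_{a_1}}(z_{a_1})|$ as it is and apply \eqref{eq:deriv} at the other vertices. These carry $2(q-1)$ derivatives in total. They thus contribute $C_JR^{-m'}$ times a monomial of degree $m'$ in the $|z_a|$, where $m':=\sum_{a\ne a_1}(j_a-2)\ge1$.

For $x=Z$, each $z_a$ has the law of $\sqrt2\,\zeta$. H\"older's inequality, Lemma~\ref{lem:Gauss}(i) and \eqref{eq:Barg} therefore give
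\[
\big(\EE|\nabla(F-F_1)(Z)|^2\big)^{1/2}\le C_J\,\varepsilon K.
\]
By the Gaussian Poincar\'e inequality, the standard deviation of $F(Z)$ is $\sigma=K(1+\OO_J(\varepsilon))$. Lemma~\ref{lem:Gauss}(i) also gives $(\EE|\nabla F(Z)|^4)^{1/4}\le C_JK$.

\emph{Step 3: asymptotic normality.} Differentiate a tree term of $W_m$ twice. By \eqref{eq:deriv} and \eqref{eq:contract}, the result is bounded by $C_JR^{-m}$ times a sum of averages of monomials of degree $m$ in the $|z_a|$. Hence $(\EE\|\nabla^2F(Z)\|_{\op}^4)^{1/4}\le C_J\varepsilon$.

Let $\lambda:=\EE F(Z)$. By Lemma~\ref{lem:Gauss}(iii), $(F(Z)-\lambda)/\sigma$ is within $C_J\varepsilon/K\to0$ of the standard normal law in total variation. All its moments converge too, by Lemma~\ref{lem:Gauss}(i). Lemma~\ref{lem:Poisson} transfers this convergence of moments to $\QQ$. With Step 1, we conclude that $(\log\Lambda-\lambda)/\sigma$ is asymptotically standard normal under $\QQ$.

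\emph{Step 4: the limit.} Recall that $\|\PP-\QQ\|_{\TV}=\EE_\QQ(1-\Lambda)_++\oo(1)$. Suppose that $K_\infty=\infty$. For each fixed $h>0$, Step 3 gives $\QQ(|\log\Lambda|\le h)\to0$. Markov's inequality gives $\QQ(\log\Lambda>h)\le e^{-h}+\oo(1)$. So $\Lambda\to0$ in $\QQ$-probability, and the distance tends to $1$.

Suppose that $K_\infty<\infty$. Then $A$ is bounded. By \eqref{eq:chi} and Lemma~\ref{lem:Poisson}, $P$ is bounded in $L^2(\QQ)$ and $\EE_\QQ P\to1$. By \eqref{eq:add} and $\QQ(\mathcal B)\to1$, the same is true of $\Lambda\mathbf 1_{\mathcal B}$. Uniform integrability and Step 3 now force $\lambda\to-K_\infty^2/2$. The distance therefore tends to
\[
\EE\big(1-e^{K_\infty Z_1-K_\infty^2/2}\big)_+=2\Phi(K_\infty/2)-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sums}]
For complex $s$ with $|s|\le1/(2b)$, condition \eqref{S1} gives $|\EE\,e^{su\cdot Y}-1|\le|s|^2\le1/4$. So $|\log\EE\,e^{su\cdot Y}|\le2|s|^2$. By Cauchy's estimate, the $j$th cumulant of $u\cdot Y$ has modulus at most $j!\,(4b)^{j-2}$ for $j\ge3$. Thus \eqref{H1} holds with $R_0:=\sqrt N/(4b)$, and so also with $R\le R_0$.

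By \eqref{eq:cf} with $R_0$ in place of $R$, the region $R/5<\rho_\Sigma\le R_0/5$ contributes at most
\[
\EE[e^{|g|^2/4};\,|g|>R/5]\le8^{d/2}e^{-3R^2/400}
\]
to the left-hand side of \eqref{H2}. On the region $\rho_\Sigma>R_0/5$, condition \eqref{S2} gives $|\psi|^N\le e^{-R^2/25}$. That region thus contributes at most $Ve^{-R^2/50}$. The sum is at most $e^{-R^2/200}$ when $R^2\ge C\max\{d,\log V\}$.
\end{proof}

\appendix
\section{Technical lemmas}

The first lemma is the Gaussian case of the forest formula of \citet{BK} and \citet{AR}. It is used in Lemma~\ref{lem:W} and in the proof of Theorem~\ref{thm:TV}(b).

\begin{lemma}[Tree formula]\label{lem:tree}
For complex-valued polynomials $h_1,\dots,h_q$ on $\R^d$,
\[
\cum\big(h_1(g),\dots,h_q(g)\big)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\EE\bigg[\Big(\prod_{\{a,a'\}\in\mathcal T}\nabla_a\cdot\nabla_{a'}\Big)\prod_{a=1}^qh_a(g_a)\bigg]\rd w .
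\]
The sum runs over the trees on $\{1,\dots,q\}$, and $\nabla_a$ acts on the argument of $h_a$. The $g_a$ are jointly Gaussian standard normal vectors. For $a\ne a'$, their cross-covariance is $w^{\mathcal T}_{aa'}$ times the identity, where $w^{\mathcal T}_{aa'}$ is the smallest weight on the path from $a$ to $a'$.
\end{lemma}

\begin{proof}
The cited formula states that, for a smooth function $\Psi$ of variables $(w_{aa'})_{a<a'}$,
\[
\Psi(1,\dots,1)=\sum_{\mathcal F}\int_{[0,1]^{\mathcal F}}\Big(\prod_{e\in\mathcal F}\partial_e\Big)\Psi(w^{\mathcal F})\rd w,
\]
where $\mathcal F$ runs over forests and $w^{\mathcal F}_{aa'}=0$ between different components. It also states that $w^{\mathcal F}$, completed by a unit diagonal, is positive semidefinite. Apply it to the polynomial
\[
\Psi(w):=\exp\Big(\frac12\sum_a\nabla_a\cdot\nabla_a+\sum_{a<a'}w_{aa'}\nabla_a\cdot\nabla_{a'}\Big)\prod_ah_a\,\Big|_{0},
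\]
for which $\Psi(1,\dots,1)=\EE\prod_ah_a(g)$. Each forest term factorizes over its components. The relation between moments and cumulants then identifies the sum over trees with the cumulant.
\end{proof}

The next lemma collects the known Gaussian inequalities used for Theorem~\ref{thm:TV}.

\begin{lemma}\label{lem:Gauss}
\emph{(i)} If $h$ is a real polynomial of degree at most $m$ and $s\ge2$, then $\|h(g)\|_{L^s}\le(s-1)^{m/2}\|h(g)\|_{L^2}$. The same holds for the Euclidean norm of a vector of such polynomials.

\emph{(ii)} Let $\nu$ be a normal law with covariance matrix at most the identity, conditioned on a ball. Let $u$ be smooth with $\int u\rd\nu=0$, and suppose that $|\nabla u|$ is $\frac12$-Lipschitz on the ball. Then $\int e^u\rd\nu\le\exp(2\int|\nabla u|^2\rd\nu)$.

\emph{(iii)} Let $h$ be a real polynomial such that $h(g)$ has variance $\sigma^2>0$. The total variation distance between $h(g)$ and the normal law with the same mean and variance is at most
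\[
2\sqrt5\,\sigma^{-2}\big(\EE|\nabla h(g)|^4\big)^{1/4}\big(\EE\|\nabla^2h(g)\|_{\op}^4\big)^{1/4}.
\]
\end{lemma}

\begin{proof}
Part (i) is hypercontractivity \citep[Chapter 5]{Janson}, combined with Minkowski's inequality for vectors. Part (iii) is Theorem 2.2 of \citet{Chatterjee}.

In (ii), $\nu$ is strongly log-concave, so it satisfies the logarithmic Sobolev inequality $\mathrm{Ent}_\nu(h^2)\le2\int|\nabla h|^2\rd\nu$. By Section 2 of \citet{BG}, this inequality has two consequences. First, $\int e^u\rd\nu\le\int e^{|\nabla u|^2}\rd\nu$ for centered $u$. Second, $\int e^{G^2}\rd\nu\le\exp\big((1-2\ell^2)^{-1}\int G^2\rd\nu\big)$ for every $\ell$-Lipschitz $G$ with $2\ell^2<1$. Take $G=|\nabla u|$ and $\ell=1/2$.
\end{proof}

The last lemma compares the discrete and continuous normal laws. We keep the notation $M$, $r$ and $\mathcal B$ of Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:Poisson}
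In the lattice case, assume \eqref{H1} and $R^2\ge Cd$. For every polynomial $h$ of degree at most $m$,
\begin{equation}\label{eq:Poisson}
\Big|\sum_{k\in\Z^d}\phi(k)h(x_k)-\EE\,h(g)\Big|\le2^{m/2}e^{-R^2/200}\,\|h(g)\|_{L^2}.
\end{equation}
In particular, $\sum_k\phi(k)=1+\OO(e^{-cR^2})$. Moreover, $\QQ(\mathcal B^c)\le Ce^{-cR^2}$, and every real $h$ of degree at most $3M$ satisfies
\[
|\EE_\QQ h-\EE\,h(g)|\le Ce^{-cR^2}\|h(g)\|_{L^2},\qquad\EE_\QQ h^2\le C\,\EE\,h(g)^2 .
\]
The assertions about $\QQ$ also hold in the continuous case.
\end{lemma}

\begin{proof}
Let $\Omega:=2\pi\Sigma^{1/2}\Z^d$. By Poisson summation, the left-hand side of \eqref{eq:Poisson} is at most $\sum_{\omega\in\Omega\setminus\{0\}}|\EE\,h(g)e^{\ii\omega\cdot g}|$. We have $\EE\,\mathrm{He}_\alpha(g)e^{\ii\omega\cdot g}=(\ii\omega)^\alpha e^{-|\omega|^2/2}$. By the Cauchy--Schwarz inequality, each term is therefore at most
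\[
\|h(g)\|_{L^2}\,e^{-|\omega|^2/2}\Big(\sum_{j\le m}\frac{|\omega|^{2j}}{j!}\Big)^{1/2}\le\|h(g)\|_{L^2}\,2^{m/2}e^{-|\omega|^2/4}.
\]
By \eqref{eq:cf}, the points of $\Omega$ are more than $R/5$ apart. A volume comparison shows that at most $(2l+3)^d$ of them have length at most $(l+1)R/5$. Hence
\[
\sum_{\omega\in\Omega\setminus\{0\}}e^{-|\omega|^2/4}\le\sum_{l\ge1}(2l+3)^de^{-l^2R^2/100}\le e^{-R^2/200},
\]
which proves \eqref{eq:Poisson}.

For the two moment bounds, apply \eqref{eq:Poisson} to $h$ and to $h^2$. Lemma~\ref{lem:Gauss}(i) gives $\|h(g)^2\|_{L^2}\le3^{3M}\,\EE\,h(g)^2$, and $6^{3M}\le e^{R^2/400}$ for small $\eta$.

Finally, the same Poisson estimate with $2\Sigma$ in place of $\Sigma$ gives $\EE_\QQ\,e^{|x_k|^2/4}\le C\,2^{d/2}$. So $\QQ(\mathcal B^c)\le C\,2^{d/2}e^{-r^2/1600}\le Ce^{-cR^2}$. In the continuous case, $x_k$ is exactly standard normal under $\QQ$, and the assertions are immediate.
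\end{proof}

\end{document}
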